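# Memory Bounds for Sweeping Implementations of Tree-Reweighted Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sequential tree-reweighted message passing (TRW-S) keeps one message per edge instead of two. On a square grid with $N$ pixels and $K$ labels this is $\Theta(NK)$ numbers. We ask how much more can be saved by an arbitrary algorithm that, like TRW-S, reads the energy row by row in a few sweeps. Let $K\ge6$, let all costs be 0 or 1, and ignore logarithmic factors. We prove that a randomized algorithm making $P$ sweeps needs $\min\{K^{3/2}N^{3/4},KN^{5/6}\}/P$ bits just to detect that the minimum energy is positive whenever two passes of TRW-S detect it. For constant $P\ge2$ and $K\le N^{1/6}$, recomputation from checkpoints attains this bound. For deterministic two-sweep algorithms that report the labels left at zero cost by two passes of TRW-S, we determine the memory for every $K\ge6$: it is $\min\{K^{3/2}N^{3/4},NK\}$ bits. In that setting, one message per edge is optimal once $K\ge\sqrt N$, and it is polynomially wasteful when $K$ is polynomially smaller.

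**Index Terms**—Energy minimization, message passing, Markov random fields, memory lower bounds, streaming algorithms.

## 1 INTRODUCTION

Pixel labeling problems lead to energies of the form

$$E(\mathbf x)=\sum_{s\in\mathcal V}\theta_s(x_s)+\sum_{(s,t)\in\mathcal E}\theta_{st}(x_s,x_t).\tag{1}$$

In this paper $(\mathcal V,\mathcal E)$ is the four-connected $L\times L$ grid, $N=L^2$, and each $x_s$ takes one of $K$ labels. Message passing methods for (1) attach vectors of length $K$ to the edges. Storing these vectors is a main obstacle on large images and in hardware [5], [17].

### 1.1 Memory of Sequential Message Passing

Kolmogorov's TRW-S [9] scans the nodes alternately forward and backward, and improves a lower bound on the energy. One contribution of [9] is that this schedule needs only one message per edge. We study how far that saving can be pushed.

Only $O(K\sqrt N)$ numbers cross from one row to the next during a pass. One might therefore hope to match a few passes of TRW-S with a buffer of a few rows, perhaps by a quite different algorithm. Our main result is that this is impossible when the energy is read in a bounded number of sweeps. For every fixed $K\ge6$, the memory needed has exponent $3/4$ in $N$, halfway between a row and the whole image. The lower bound places no restriction on what the algorithm stores or computes.

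The usual reduction to communication complexity cannot prove this. If each row had a processor with private memory, the processors could run TRW-S while sending only a row of messages at a time. Our proof uses the fact that a row, when revisited, remembers nothing of the previous visit.

### 1.2 Other Related Work

The factor of two was first obtained for bipartite graphs by Felzenszwalb and Huttenlocher [7]. Later methods compress messages [17], reduce label sets [16], or work tile by tile [5]. These are upper bounds, and they generally alter the result or need special potentials. Recent theory of convex message passing concerns convergence [15]. We know of no earlier memory lower bound for matching TRW-S beyond the width of a cut. A bound of that kind for one-pass dynamic programming appears in [12].

Our first upper bound is an application of checkpointing [2], [8]. In streaming, a square-root bound is known for checking parentheses in one pass, but it disappears when a reverse pass is allowed [10]. Our bound holds for sweeps in both directions.

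The proofs borrow several ideas. Fixing intermediate memory states goes back to Borodin and Cook [3]. Lemma 3.6 is a sampling statement in the spirit of [11]. Lemma 3.7 is a form of lopsided set disjointness [13], proved with the methods of [1], [14]. The table compression in Appendix C resembles the sparsification used for Boolean matrix-vector products [4].

### 1.3 Outline

Section 2 defines TRW-S and the model. Section 3 states the theorems and proves the main ones. Section 4 summarizes the bounds, and Section 5 discusses their limits. The remaining proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

Logarithms are binary, and $[n]=\{1,\dots,n\}$. The *density* of a subset of a finite set is its relative size. Lower bounds are stated for sufficiently large $N$, with absolute constants.

### 2.1 The TRW-S Algorithm

Messages start at zero. Odd passes visit the nodes in row-major order, and even passes reverse it. Write $s\prec t$ if $s$ and $t$ are neighbors and $s$ comes first in the current pass. At node $s$, TRW-S computes

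$$\hat\theta_s=\theta_s+\sum_uM_{us},\qquad M_{st}(k)=\min_j\{\gamma_{st}\hat\theta_s(j)-M_{ts}(j)+\theta_{st}(j,k)\}\quad(s\prec t).\tag{2}$$

We allow any $\gamma_{st}>0$ with $c_s:=1-\sum_{t\succ s}\gamma_{st}\ge0$ in both directions. This covers every choice of monotonic chains in [9]. The bound after pass $p$ is

$$\Phi^p=\sum_sc_s\min_j\hat\theta_s(j).$$

We omit the normalization of messages, which only moves constants.

### 2.2 Energies with Costs 0 and 1

A *0/1 energy* is one whose terms take values in $\{0,1\}$. For such an energy let $A_t^0=\{k:\theta_t(k)=0\}$. In the order of pass $p$, define

$$A_t^p=\{k\in A_t^{p-1}:\text{for each }s\prec t\text{ some }j\in A_s^p\text{ has }\theta_{st}(j,k)=0\}.\tag{3}$$

This is directional arc consistency [6]. It never removes a label used by a labeling of energy zero. The next lemma makes explicit a link with arc consistency noted in [9].

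**Lemma 2.1.** *For a 0/1 energy, in exact arithmetic, the vector $\hat\theta_t$ of pass $p$ is nonnegative and vanishes exactly on $A_t^p$. Moreover, $\Phi^p>0$ if and only if some $A_t^p$ is empty.*

**Proof.** After a pass, put $U_s=c_s\hat\theta_s$ and, for $s\prec t$,

$$R_{st}(j,k)=\gamma_{st}\hat\theta_s(j)-M_{ts}(j)+\theta_{st}(j,k)-M_{st}(k).$$

We regard $R$ as a table on the undirected edge. Initially put $U_s=\theta_s$ and $R_{st}=\theta_{st}$. With primes denoting values before the pass, substitution in (2) gives

$$\Delta_{st}(k):=\min_j\{\gamma_{st}\hat\theta_s(j)+R'_{st}(j,k)\},\qquad\hat\theta_t=U'_t+\sum_{s\prec t}\Delta_{st},$$

$$R_{st}(j,k)=\gamma_{st}\hat\theta_s(j)+R'_{st}(j,k)-\Delta_{st}(k).$$

All these quantities are therefore nonnegative. We prove the claim about zeros by induction, together with this statement: for $s\prec t$ and $k\in A_t^p$, we have $R_{st}(j,k)=0$ iff $j\in A_s^p$ and $\theta_{st}(j,k)=0$.

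For $p=1$ both follow directly from the formulas. For $p>1$, node $s$ was the later endpoint in the previous pass. Hence $\Delta_{st}(k)=0$ iff $k\in A_t^{p-1}$ and some $j\in A_s^p$ has $\theta_{st}(j,k)=0$. The vector $U'_t$ vanishes on $A_t^{p-1}$, and it equals $\hat\theta'_t$ if $t$ has no predecessor. Both statements follow.

Finally, an empty set propagates to the last node of the pass, where $c_s=1$. □

### 2.3 Sweeping Algorithms

A *sweep* presents the rows one at a time, from top to bottom or from bottom to top. The algorithm may inspect the unary terms of the current row and the pairwise terms of all edges incident to it. Its *memory* is the state carried between rows and between sweeps. The directions of the sweeps are fixed in advance, and output is write-only. In lower bounds, computation and random bits are free.

**Definition 2.2.** *The **zero test** takes a 0/1 energy. The answer must be "zero" if $\min E=0$ and "positive" if $\Phi^2>0$. Otherwise either answer is allowed.*

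Any algorithm that returns a valid lower bound at least as large as $\Phi^T$, for some $T\ge2$, solves this test.

A *verifier* is a deterministic sweeping algorithm whose initial state, the *advice*, may depend on the input. It solves the zero test if some advice yields "positive" whenever $\Phi^2>0$, and no advice does so when $\min E=0$.

## 3 NEW MEMORY BOUNDS

### 3.1 Main Theorems

Suppose that the terms at a node occupy $w\ge K$ words. In general $w=O(K^2)$. For Potts terms, or pairwise terms known in advance, $w=O(K)$.

**Theorem 3.1.** *The vectors $\hat\theta_s$ and the bound of pass $T$ can be computed in $T$ sweeps with*

$$O\big(\min\{NK,\ \sqrt{TKw}\,N^{3/4}\}\big)$$

*words, using at most $(T+1)/2$ times as many message updates as TRW-S. For 0/1 energies, the sets $A_s^T$ can be computed with that many bits.*

The next theorem is our main result.

**Theorem 3.2.** *Let $K\ge6$. Suppose that the zero test is solved with $P$ sweeps and $S$ bits, by a randomized algorithm with error at most $1/3$ or by a verifier. Then*

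$$PS=\Omega\left(\frac{\min\{K^{3/2}N^{3/4},\ KN^{5/6}\}}{\log^{5/2}N}\right).$$

*There are also fixed pairwise terms for which, with only the unary terms as input, $PS=\Omega(KN^{3/4}/\log^{5/2}N)$.*

For an implementation that makes only the two sweeps of TRW-S itself, we get a matching bound for every $K\ge6$.

**Theorem 3.3.** *Let $K\ge6$. Suppose that a deterministic algorithm makes one forward and one backward sweep over a 0/1 energy and writes each set $A_s^2$ once, in any order. Then it needs*

$$\Omega\big(\min\{K^{3/2}N^{3/4},\ NK\}/\log^{5/2}N\big)\ \text{bits}.$$

By Lemma 2.1, this applies to any such algorithm that writes the vectors $\hat\theta_s$. The last theorem shows that the exponent $5/6$ in Theorem 3.2 is correct for verifiers.

**Theorem 3.4.** *For finite real costs and exact arithmetic, there is a one-sweep verifier with $O(TKN^{5/6}\log K)$ words that either rejects or returns $\Phi^T$. For every energy it accepts some advice. For the zero test, $O(KN^{5/6}\log^2K)$ bits suffice.*

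Theorems 3.3 and 3.4 are proved in Appendices B and C.

### 3.2 Proof of Theorem 3.1

Cut the grid into strips of $b$ rows. Keep the messages sent between strips in every pass, which takes $O(TKL^2/b)$ words.

In sweep $p$, load the terms of one strip at a time into $O(bLw)$ words. Replay passes $1,\dots,p$ inside the strip, store the messages that leave it in pass $p$, and discard the strip. Every incoming message needed for the replay was stored in an earlier sweep or by the preceding strip.

Take $b=\lceil\sqrt{TKL/w}\rceil$. If the square root lies outside $[1,L]$, the claimed minimum is $NK$, and we run TRW-S itself. The same procedure applies to (3), with one bit per entry. □

### 3.3 A Lookup Problem

Let $D=2^a$. The input is a sequence of blocks

$$G_1,X_1,B_1,\quad\dots,\quad G_n,X_n,B_n,$$

where $G_i\in\{0,1\}^{m\times D}$, $X_i\in[D]^{ma}$, and $B_i\in\{0,1\}^{ma\times D}$. Sweeps present one block at a time. We call the $i$th triple a *band*.

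The pointers $X_i$ select one bit from each row of $B_i$. Read these $ma$ bits as a vector $u_i=B_i[X_i]\in[D]^m$. A *hit* is a pair $(i,\ell)$ with $G_i[\ell,u_{i,\ell}]=1$.

A forward sweep learns $u_i$ only after $G_i$ has passed. A backward sweep sees $X_i$ only after $B_i$ has passed. We show that the algorithm must therefore carry information about all bands through the ends of the stream.

**Proposition 3.5.** *There is a constant $C$ such that the following holds when $D\ge Cna$ and $nm\ge2$. An algorithm that distinguishes no hit from exactly one hit, with error at most $1/400$, has $(P+1)S>nm$. So does a verifier that accepts every input with no hit and none with exactly one hit.*

We use two lemmas, proved in Appendix A. For $\mathcal B\subseteq\{0,1\}^{ma\times D}$ define

$$\kappa(\mathcal B,X)=D^m\sum_u\Pr_{B\in\mathcal B}(B[X]=u)^2.$$

**Lemma 3.6.** *If $\mathcal B$ has density at least $2^{-mD/a}$, then $\mathbb E_X\,\kappa(\mathcal B,X)\le4^m$ for uniform $X$.*

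For $\mathcal G\subseteq\{0,1\}^{m\times D}$ and $u\in[D]^m$, let $Z_h(u)$ count the matrices in $\mathcal G$ that have exactly $h$ hits with $u$. Call $u$ *exposed* for $\mathcal G$ if $Z_1(u)<mZ_0(u)/40$.

**Lemma 3.7.** *There is a constant $c\in(0,1)$ with the following property. Let $D\ge1/c$, and let $\mathcal G$ have density at least $2^{-cmD}$. For independent uniform $G\in\mathcal G$ and $u\in[D]^m$,*

$$\Pr(u\text{ is exposed and there is no hit})\le2^{-34m}.$$

**Proof of Proposition 3.5.** Put $C=9/c$ and suppose $(P+1)S\le nm$. Let $\mu$ be the uniform distribution on inputs. Let $\mu_0$ and $\mu_1$ be $\mu$ conditioned on no hit and on exactly one hit. These events have probabilities $2^{-nm}$ and $nm2^{-nm}$.

Fix the random bits. Fix also a *trace* $e=(e_0,\dots,e_P)$ of memory states. Let $Q_e$ be the event that, for each $p$, sweep $p$ started in $e_{p-1}$ ends in $e_p$. We will prove

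$$\mu_1(Q_e)\ge\tfrac1{80}\big(\mu_0(Q_e)-2^{1-6nm}\big).\tag{4}$$

*Step 1: Two automata.* Run all forward sweeps side by side from their prescribed states, and do the same for the backward sweeps. This gives a forward automaton and a backward automaton, defined on all inputs. Together they have at most $nm$ bits of state.

The states in which they enter a block do not depend on that block. Let $\mathcal G_i$ be the class of values of $G_i$ for which *both* automata leave it in the same states as on the actual input. Let $\mathcal B_i$ be the class of values of $B_i$ for which the *backward* automaton does so.

Call band $i$ exposed if $u_i$ is exposed for $\mathcal G_i$. Let $\eta$ be the $\mu_0$-probability that at least $n/2$ bands are exposed.

Replacing $G_i$ within its class changes neither membership in $Q_e$, nor $u_i$, nor the hits in other bands. Apply the definition of exposure class by class, and sum over $i$. This gives

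$$\mu_1(Q_e)\ge\frac1{40n}\sum_i\mu_0(Q_e,\ i\text{ not exposed})\ge\frac{\mu_0(Q_e)-\eta}{80}.$$

*Step 2: Small classes.* Call a class *large* if its density is at least $2^{-9nm}$. Both lemmas apply to large classes. With the other blocks fixed, a block has at most $2^{nm}$ classes. So the $\mu$-probability that some $\mathcal G_i$ or $\mathcal B_i$ is not large is at most $2n2^{-8nm}$.

Let $F_i$ be the event that both classes of band $i$ are large, and the band is exposed and has no hit.

*Step 3: Revealing bands forward.* Under $\mu$, condition on all $X_i$ and on all states of the backward automaton. Call this information $\mathcal H$. Given $\mathcal H$, the blocks $G_i$ and $B_i$ are all independent, and each is uniform on the values that produce its prescribed backward transition. In particular, $B_i$ is uniform on $\mathcal B_i$.

Now reveal bands $1,\dots,i-1$, which determines $F_1,\dots,F_{i-1}$. Reveal also the forward state leaving $G_i$. Then $G_i$ is uniform on $\mathcal G_i$ and independent of $B_i$.

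Let $\psi(u)=Z_0(u)/|\mathcal G_i|$ for exposed $u$, and $\psi(u)=0$ otherwise. If both classes are large, Cauchy–Schwarz and Lemma 3.7 bound the conditional probability of $F_i$ by

$$\sum_u\Pr(u_i=u)\psi(u)\le\sqrt{\kappa(\mathcal B_i,X_i)\,\mathbb E_u\psi(u)^2}\le2^{-17m}\sqrt{\kappa(\mathcal B_i,X_i)}.$$

Let $\beta_i$ be the last expression if $\mathcal B_i$ is large, and zero otherwise. It is determined by $\mathcal H$. Thus, for every $I\subseteq[n]$,

$$\mu\Big(\bigcap_{i\in I}F_i\Big)\le\mathbb E\prod_{i\in I}\beta_i.$$

*Step 4: Revealing bands backward.* To bound this expectation, drop the conditioning and reveal blocks in reverse order. The block $B_i$ and the later bands determine $\mathcal B_i$ and all $\beta_j$ with $j>i$, while $X_i$ is still uniform. By Lemma 3.6, the conditional expectation of $\beta_i$ is at most $2^{-16m}$. The expectation of the product is therefore at most $2^{-16m|I|}$.

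A union bound over sets of size $\lceil n/2\rceil$ gives

$$\eta\le2^{nm}\big(2n2^{-8nm}+2^n2^{-8nm}\big)\le2^{1-6nm}.$$

This proves (4).

*Step 5: Conclusion.* For a randomized algorithm, fix the random bits so that its errors under $\mu_0$ and $\mu_1$ sum to at most $1/200$. Sum (4) over the traces that start in the initial state and answer "no hit." There are at most $2^{nm}$ of them, and their events are disjoint. We get

$$\tfrac1{200}\ge\tfrac1{80}\big(1-\tfrac1{200}-2^{-9}\big),$$

which is false.

For a verifier, some accepting trace has $\mu_0(Q_e)\ge2^{-nm}$. By (4), it also accepts an input with one hit. □

### 3.4 Proof of Theorem 3.2

We encode the lookup problem in an energy on which the forward pass computes all $u_i$ and the backward pass searches for a hit.

#### 3.4.1 Programs on the Grid

A *program* assigns a list of finite-valued variables to each node. Each variable has a rule that computes it from preceding variables of its node and from variables of at most one neighbor. There are two kinds of variables:

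- A *forward* variable uses only forward variables, and its neighbor, if any, is above or to the left.
- A *backward* variable may use either kind, and its neighbor, if any, is below or to the right.

The rules determine a unique *correct* value for every variable.

We combine $q$ programs, called *tracks*, into one 0/1 energy. A label specifies a track and values for that track's variables at the node. A label costs 1 if it violates a rule that uses no neighbor. A pair of labels costs 1 if the tracks differ or a rule across that edge is violated. Unused labels cost 1.

*Every label in $A_s^2$ carries the correct values of its track.* Indeed, a label surviving the first pass has a surviving partner of the same track at each earlier neighbor. Induction in row-major order shows that its forward variables are correct. Induction in reverse order does the same for backward variables in the second pass. This remains true if we forbid additional labels.

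#### 3.4.2 Reading a Table

Let $q$ and $r$ be powers of two with $r\le q$ and $r^2\le D$. Suppose that each track has its own table $Y\in\{0,1\}^D$, and that $a$ columns hold the bits of its address $v$. We compute $Y[v]$ in a *result column* to their right.

Split the address bits as $v=(v^0,v^1,v^2)\in[D/r^2]\times[r]\times[r]$. Split the tracks into $r$ equal groups. Allocate two consecutive rows to each pair of a group and a value $y\in[D/r^2]$, for $2D/r$ rows in total.

For tracks in that group, a register variable runs from left to right along each of the two rows. The upper register collects $v^1$ and records whether the bits of $v^0$ seen so far agree with $y$. The lower register collects $v^2$.

The result column holds one bit per track, copied downward. In the lower row, for tracks in the group, this bit is ORed with

$$[v^0=y]\cdot Y[y,v^1,v^2].$$

This rule uses only the node's own register and the node above. We call the whole structure a *reader*. Rotating it by $180^\circ$ gives a reader made of backward variables.

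A node holds at most one column bit per track. For $q/r$ tracks it also holds a register with at most $2r$ values. So it needs at most $2q+(q/r)\,4r=6q$ labels.

When $r=1$, the lower register is trivial. We then store $Y[y]$ as a constant variable at the lower node of the result column. The table now affects only unary terms, and $6q$ labels still suffice.

#### 3.4.3 Layout

Divide the columns into *lanes* of width $(a+1)^2$. Identify $\ell\in[m]$ with a pair (lane, track), so $m=q\lfloor L/(a+1)^2\rfloor$. A lane starts with a *hit column*. It continues with $a$ units, each consisting of $a$ address columns, a result column, and a return column.

Below the top row, stack $n$ bands. Band $i$ has $2D/r$ rows for $G_i$, one row for $X_i$, and $2D/r$ rows for $B_i$. For each $\ell$, the program is as follows.

1. In the $X_i$ row, set the address bits of the $a$ units to the $a$ pointers that define $u_{i,\ell}$. Set the result bits to 0. Copy the address bits downward.
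2. In the $B_i$ rows, a reader in each unit computes one bit of $u_{i,\ell}$.
3. In the last row of the band, copy that bit into the return column. Copy it upward through the band by backward variables.
4. In the $G_i$ rows, a rotated reader takes its address from the return columns and ORs $G_i[\ell,u_{i,\ell}]$ into the hit column.

The bit in a hit column starts at 0 at the bottom of the last band and is carried up through all bands. The top row ORs these bits from right to left, using at most two bits per track. Finally, at the top left node, forbid the labels whose OR is 0.

If a track has a hit, its correct values form a labeling of energy zero. If there is no hit, the set $A^2$ of the top left node is empty, so $\Phi^2>0$ by Lemma 2.1. The blocks affect disjoint ranges of rows, in the order required by the lookup problem. Hence a solution of the zero test solves the lookup problem with the same $P$ and $S$. A constant number of parallel repetitions reduces the error to $1/400$.

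#### 3.4.4 Parameters

Let $q$ be the largest power of two not exceeding $K/6$. Let $r\le\min\{q,L^{1/3}\}$ be a power of two. Choose the power of two $D$ and the integer $n$ by

$$\sqrt{Lr\log L}\le D<2\sqrt{Lr\log L},\qquad n=\big\lfloor\varepsilon\sqrt{Lr/\log L}\big\rfloor,$$

where $\varepsilon=\min\{1/20,1/C\}$. For large $L$ we have $r^2\le D$, $a\le\log L$, and $D\ge Cna$. The layout takes $1+n(4D/r+1)\le1+10\varepsilon L\le L$ rows. Proposition 3.5 gives

$$PS=\Omega(nm)=\Omega\big(KL^{3/2}\sqrt r/\log^{5/2}L\big).$$

The largest admissible $r$ gives the first claim, and $r=1$ gives the second. □

### 3.5 Finding a Labeling

**Corollary 3.8.** *Let $K\ge6$ and $P\le\sqrt N$. The bounds of Theorem 3.2 also hold for randomized algorithms that must output an optimal labeling of every 0/1 energy for which all $A_s^3$ are singletons.*

On such energies, TRW-S finds the global minimum in three passes.

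**Proof.** With exactly one hit, the third pass leaves only the correct labels of its track. While a labeling is being written, record the lowest node of a hit column whose bit is 1, together with its track. For the optimal labeling this identifies the hit. Two more sweeps, with $O(\log^2N+\log K)$ extra bits, check whether it is a hit. This solves the lookup problem, and the extra memory is negligible in the bound. □

## 4 SUMMARY OF THE BOUNDS

The table gives the optimal memory in bits for 0/1 energies with $K\ge6$, up to factors polylogarithmic in $NK$. For the zero test, the number of sweeps is any constant $P\ge2$. Storing one Boolean message per edge takes $\Theta(NK)$ bits.

| Task | Memory |
|---|---|
| Zero test, $K\le N^{1/6}$ | $K^{3/2}N^{3/4}$ |
| Zero test, worst fixed pairwise terms | $KN^{3/4}$ |
| Zero test by a verifier | $\min\{K^{3/2}N^{3/4},KN^{5/6}\}$ |
| All sets $A_s^2$, deterministic, one sweep forward and one back | $\min\{K^{3/2}N^{3/4},NK\}$ |

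## 5 DISCUSSION AND CONCLUSIONS

For few labels and few passes, the memory saving of [9] can be improved from a constant to a factor of order $N^{1/4}$. No algorithm with a bounded number of sweeps improves that exponent. For $K\ge\sqrt N$, a deterministic two-sweep implementation that reports the surviving labels can save at most a polylogarithmic factor over Boolean messages.

These statements have limits. The lower bounds count bits, so for real costs they match Theorem 3.1 only up to the word length. They are asymptotic, with large constants, and they do not cover random access to the energy. Our hard instances are not Potts energies, although Theorem 3.1 applies to those.

We have not determined the dependence on a growing number of passes. For $K>N^{1/6}$, the memory needed for the zero test without advice also remains open.

## APPENDIX A
### PROOFS OF LEMMAS 3.6 AND 3.7

**Proof of Lemma 3.6.** Take independent uniform $B,B'\in\mathcal B$, and put $\epsilon_h=D^{-1}\sum_v(-1)^{B[h,v]+B'[h,v]}$. Then

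$$\mathbb E_X\kappa=\mathbb E\prod_{h=1}^{ma}(1+\epsilon_h)\le\mathbb E\exp\sum_h\epsilon_h.$$

Fix $B'$. If $B$ were uniform over all matrices, we would have

$$\mathbb E\exp\Big(\frac Da\sum_h\epsilon_h\Big)=\cosh(1/a)^{maD}\le e^{mD/(2a)}.$$

Restricting to $\mathcal B$ multiplies this by at most $2^{mD/a}$. Jensen's inequality with exponent $D/a\ge1$ gives $\mathbb E_X\kappa\le2^me^{m/2}\le4^m$. □

**Proof of Lemma 3.7.** Suppose that the claim fails. Let $(G,u)$ be uniform on the set $\Gamma$ of pairs with $G\in\mathcal G$, $u$ exposed, and no hit. The size of $\Gamma$ implies the entropy bounds

$$H(u\mid G)\ge m\log D-34m,\qquad H(G\mid u)\ge mD-35cmD.$$

In this proof $G_\ell$ denotes row $\ell$ of $G$. Put $\omega_\ell=(u_{<\ell},G_{>\ell})$. By the chain rule,

$$\sum_\ell H(u_\ell\mid\omega_\ell)\ge H(u\mid G),\qquad\sum_\ell H(G_\ell\mid\omega_\ell)\ge H(G\mid u).$$

Choose $\ell$ uniformly and then draw $\omega_\ell$. By Markov's inequality, with probability at least $1/2$ the conditional laws of $u_\ell$ and $G_\ell$ have entropies at least $\log D-136$ and $D-140cD$. Fix such $\ell$ and $\omega_\ell$. Write $p_v=\Pr(u_\ell=v)$ and $g_v=\Pr(G_\ell[v]=1)$ under this conditioning.

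We have $\sum_vp_v\log(Dp_v)\le136$, and the negative terms sum to more than $-1$. So the indices with $p_v>2^{274}/D$ have total mass at most $1/2$.

A bit with $g_v<1/4$ has entropy below $5/6$, so there are at most $840cD$ such indices. Take $c=2^{-274}/3360$. Then the indices with $g_v\ge1/4$ have mass at least $1/4$, and

$$\sum_vp_vg_v\ge1/16.\tag{5}$$

Consider all pairs with $G\in\mathcal G$ and $u$ exposed that agree with $\omega_\ell$ and have no hit outside row $\ell$. They form a product set, because the conditions on earlier rows restrict only $G$ and those on later rows restrict only $u$. Let $y$ be the ratio of the number of these pairs with a hit to the number without.

Our conditional distribution is uniform on the pairs without a hit. Each of its two marginals is thus at most $1+y$ times the corresponding uniform marginal of the product set. By (5),

$$\frac1{16}\le(1+y)^2\frac y{1+y},$$

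so $y>1/17$.

Summing over $\ell$ and $\omega_\ell$, we find at least $m|\Gamma|/34$ pairs with $u$ exposed and exactly one hit. The definition of exposure allows fewer than $m|\Gamma|/40$, a contradiction. □

## APPENDIX B
### PROOF OF THEOREM 3.3

The sets $A_s^2$ decide the zero test, so Theorem 3.2 covers $K\le N^{1/6}$. Assume $K>N^{1/6}$. Let $D=2^a$ be the largest power of two not exceeding $\min\{K,L\}$, and put

$$q=\lfloor K/4\rfloor,\quad b=a+\lceil\sqrt{L/D}\rceil,\quad n=\Big\lfloor\frac{L-1}{a+b+2}\Big\rfloor,\quad m=\Big\lfloor\frac{L-1}{a+2}\Big\rfloor.$$

It suffices to prove $S=\Omega(\sigma)$, where $\sigma=nmq$. Note that $Db\ge n$.

**The energy.** The unary term of the bottom right node selects $z\in[q]$. Equality constraints carry $z$ along the last column, and along the last row of each of $n$ bands of height $a+b+2$. A band has $m$ units. From left to right, a unit has an output column, a pointer column, and $a$ address columns.

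The first row of the band specifies, for each unit and each value of $z$, a pointer in $[D]$. Address column $h$ has labels $(z,\beta)$, copied along the column within the band. Its first unary term requires $\beta$ to be bit $h$ of that pointer.

In the $a$ rows just above the last row of the band, each address bit travels left in its own row. The pointer column collects these bits upward and carries the full pointer through the $b$ rows above them. A crossing needs $4q\le K$ labels.

In each of these $b$ rows, the edge from the pointer column to the output column has an arbitrary $D\times q$ table of costs. One additional output label is compatible with every pointer. All other edges are free.

By (3), the first pass carries the pointers down, and the second pass selects those belonging to $z$. The set $A^2$ of an output node consists of the additional label and the zeros in the selected table row. None of these is removed, because each extends to a labeling of energy zero.

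The input is thus a stream $X_1,B_1,\dots,X_n,B_n,z$. Here $X_i[z]\in[D]^m$, and $B_i$ consists of $m$ tables, each with $D$ entries of $bq$ bits. The required output for band $i$ is $B_i[X_i[z]]$. It has $o=mbq$ bits and is written in $mb$ *records*, one per output node. A record, including the name of its node, takes $O(q)$ bits. We ignore all other output.

**Fixing the first sweep.** Choose $(X,B)$ uniformly. With probability at least $1-N(D^{1-q}+2^{-q})\ge1/2$, every record depends on $z$, and then none can be written before the last row is read. So there is a set $\mathcal Z$ of density at least $2^{-S-1}$ on which the algorithm reaches the last row in one common state, having written no record.

For each $z$, run the rest of the algorithm from this state on arbitrary $(X,B)$. The *transcript* of $(i,z)$ consists of the state leaving $B_i$ and the records written while reading $B_i$. Its *class* is the set of values of $B_i$ that give this transcript from the same entering state.

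Call $(i,z)$ *short* if its transcript has at most $4mb$ records. Let $W_{i,z}$ be the set of $v\in[D]^m$ for which at least a fraction $2^{-o/8}$ of the class agrees with the actual value $B_i[v]$. Call $W_{i,z}$ *small* if its density is at most $2^{-m}$. We bound the probabilities of three events.

**Event 1.** *For some $z$ the output is correct, and $X_i[z]\notin W_{i,z}$ for at least $n/4$ bands.*

Fix $z$, and condition on $X$ and on all transcripts for $z$. The output is now fixed, and the $B_i$ are independent and uniform on their classes. The probability of correctness is a product over bands. If the event is possible, at least $n/4$ factors are below $2^{-o/8}$. So Event 1 has probability at most $q2^{-no/32}\le q2^{-\sigma/32}$.

**Event 2.** *For some short $(i,z)$, the set $W_{i,z}$ is not small.*

Fix $(i,z)$ and the later bands, and let $t=D/16$. Given at most $t$ vectors in $[D]^m$, call a coordinate of another vector *old* if it agrees there with one of them. The vectors with at least $m/2$ old coordinates have density at most $2^m16^{-m/2}=2^{-m}$. Hence we can choose $t$ vectors in $W_{i,z}$ in succession, each with at least $m/2$ new coordinates.

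Describe $B_i$ by the transcript, these $t$ vectors, the values of $B_i$ at them, and the remaining table bits. Given the transcript and a vector, its value has at most $2^{o/8}$ possibilities. The $t$ values determine at least $to/2$ table bits. The fraction of blocks with such a description is at most

$$2^{S+O(o)+tma+to/8-to/2}\le2^{S-to/4}\le2^{S-\sigma/64}.$$

Here we used $ma\le o/q$, the fact that $t$ and $q$ grow with $N$, and $Db\ge n$. So Event 2 has probability at most $nq2^{S-\sigma/64}$.

**Event 3.** *At least $nq/2$ pairs $(i,z)$ have $W_{i,z}$ small and $X_i[z]\in W_{i,z}$.*

The sets $W_{i,z}$ are determined by $B_i$ and the later bands. Given these, the vectors $X_i[z]$ are independent and uniform. Revealing blocks backward, and taking a union bound over sets of pairs, gives probability at most $2^{nq-\sigma/2}$.

On $\mathcal Z$ every run is correct and writes $nmb$ records. For each $z$, at least $3n/4$ of the pairs $(i,z)$ are therefore short. If Events 1 and 2 both fail, Event 3 must hold. Thus

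$$2^{-S-1}\le q2^{-\sigma/32}+nq2^{S-\sigma/64}+2^{nq-\sigma/2}.$$

Since $m$ grows with $N$, this gives $S=\Omega(\sigma)$. □

## APPENDIX C
### PROOF OF THEOREM 3.4

A message has the form $y(k)=\min_j\{v_j+\theta(j,k)\}$. For a nonempty set $J$ of labels, let $y^J$ be the same minimum restricted to $j\in J$. Say that $j$ *improves* $k$ if $v_j+\theta(j,k)<y^J(k)$.

**Lemma C.1.** *For every $r\ge1$ there is a set $J$ of size $O(1+(K/r)\log K)$ such that no label improves more than $r$ entries.*

**Proof.** Start with any singleton $J$. Call a label *heavy* if it improves more than $r$ entries. Let $h_k$ count the heavy labels that improve $k$. Use the potential $\sum_kH_{h_k}$, where $H_h$ is the $h$th harmonic number and $H_0=0$.

Add a uniformly random heavy label to $J$. No $h_k$ increases. Given that the new label improves $k$, its rank among the $h_k$ candidates is uniform, and only better candidates can still improve $k$. Since $h^{-1}\sum_{i=0}^{h-1}H_i=H_h-1$, the term for $k$ then drops by at least 1 in expectation.

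The expected total drop exceeds $r$, so some choice achieves such a drop. The initial potential is at most $KH_K$, which bounds the number of steps by $KH_K/r$. □

Use strips of $r=\lceil L^{1/3}\rceil$ rows. The advice contains all messages between strips for all $T$ passes. If $K\le r$, the verifier loads each strip, replays all passes, and checks the outgoing messages against the advice.

If $K>r$, the advice also contains, for each message update, the set $J$ of Lemma C.1 and the values $v_j$ for $j\in J$. When a table is presented, the verifier computes $y^J$ for each of its $T$ updates. For each $j$ it keeps only the $r+1$ smallest values of $\theta(j,k)-y^J(k)$, with their indices.

During the replay, the vector $v$ becomes available. The verifier checks it against the advice on $J$. For each $j$, it also checks that $v_j$ plus the largest retained value is nonnegative. If so, no discarded entry improves $y^J$, and the message is computed exactly from what was kept.

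Correct advice passes all checks. Conversely, if all checks pass, induction over the order of updates in TRW-S shows that every message is correct.

The boundary messages take $O(TKN/r)$ words. The sets $J$ and their values take $O(TKN\log K/r)$ words. The retained entries for one strip take $O(TKLr^2)$ words. Each is $O(TKN^{5/6}\log K)$.

For the zero test, apply the same procedure to (3), with $v_j=[j\notin A_s^p]$. Each word then has $O(\log K)$ bits. □
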